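\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\def\g{{\mathrm g}}
\def\E{{\mathbb E}}
\def\Xc{\mathcal X}
\def\Cc{\mathcal C}
\def\Bc{\mathcal B}
\def\Cov{\mathrm{Cov}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Converse Theorems for Interference-Assisted Secrecy\\ Under Random Interleaving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interferer that does not know a confidential message can still help to hide it, but the
known single-letter rates have matching converses only in special cases. In this paper,
converses are obtained for senders that cannot align their codes. A finite memoryless wiretap
channel with $K$ senders is considered, in which each sender's symbols are randomly interleaved
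within frames of length $m$. The interleavers are known to the receiver and the eavesdropper
but not to the encoders. A single-letter outer bound with \emph{independent} auxiliary variables
is proved, up to a term that vanishes polynomially in $m$. As $m\to\infty$, it gives the secrecy
sum capacity of every such channel, even if the encoders cooperate, and the whole capacity
region when the receiver is less noisy than the eavesdropper. In the same limit, it gives a
necessary and sufficient condition for helpers to make secrecy possible, and shows that the rate
of Tang, Liu, Spasojevi\'c and Poor, with prefixing and time sharing, is the secrecy capacity
under explicit weak and strong interference conditions. That rate is also shown to be optimal on
every finite channel, without interleaving, if the interferer uses a random codebook with
independent entries on which the transmitter's code does not depend. For the symmetric Gaussian
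channel, with random rotations in place of interleavers, the parameters at which their Gaussian
rate is optimal are determined, as is the power-unconstrained secrecy capacity.
\end{abstract}

\section{Introduction}\label{sec:intro}

A wireless receiver hears the sum of all signals that are on the air. So does an eavesdropper,
and a second sender can therefore protect a confidential message merely by transmitting. It can
do this in two ways. It may send noise or a dummy codeword, chosen with no regard to the
transmitter's codebook. Alternatively, the two codebooks may be designed together so that they
\emph{align} at the eavesdropper, which requires the senders to know which of their symbols will
meet on the channel. This paper asks how much secrecy interference can provide without that
knowledge.

The secrecy capacity with one sender was found by Wyner \cite{Wyner} and by Csisz\'ar and
K\"orner \cite{CK}. Tang, Liu, Spasojevi\'c and Poor \cite{TLSP08} introduced the wiretap channel
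with a helping interferer (WT-HI). Their achievable rate contains cooperative jamming \cite{TYb}
and noise forwarding \cite{LE} as special cases, and their journal paper \cite{TLSP11} adds
prefixing and Sato-type upper bounds. Related inner bounds are known for the multiple access
wiretap channel \cite{TYa,TYb,YA}. Matching converses are rare; the sum rate of the degraded
Gaussian channel \cite{TYa} is one example. Aligned signals beat Gaussian codebooks at high
power \cite{HY}, and later work has concentrated on degrees of freedom and constant gaps
\cite{XU,FW,CG}. For networks without secrecy, Bandemer, El Gamal and Kim \cite{BEK} found the
best rates attainable when all senders use i.i.d.\ superposition ensembles.

The obstacle to a converse is well known. The argument of \cite{CK} conditions on other channel
outputs, and this makes the senders dependent. Inner bounds thus have independent auxiliary
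variables, while outer bounds must allow dependent ones; see for example \cite{LMSY}.

We show that this obstacle disappears if each sender's symbols pass through a random interleaver
that the encoders do not know. This models random hopping over many subcarriers, or
interleave-division multiple access \cite{IDMA}. It also covers every random coding scheme for
the ordinary channel in which the codes are drawn independently from permutation-invariant
ensembles. The main result is a single-letter outer bound with independent auxiliary variables,
valid for arbitrary codes. For long interleavers it determines
\begin{itemize}
\item the secrecy sum capacity of every finite channel, which cooperation does not increase;
\item the secrecy capacity region of every degraded or less noisy channel;
\item exactly when any number of helpers can give the transmitter a positive secrecy rate;
\item the capacity of the WT-HI under weak and strong interference conditions stated below.
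\end{itemize}
A separate argument shows that, on every finite channel, no transmitter code chosen independently
of the random interference codebook of \cite{TLSP08} beats the rate of that paper with prefixing
and time sharing. We do not determine the capacity of the ordinary WT-HI with jointly designed
codes, nor that of the interleaved WT-HI on every channel.

The proof combines the Csisz\'ar sum identity with the \emph{pinning} idea of Montanari \cite{Mon}
and of Raghavendra and Tan \cite{RT}: revealing a few random coordinates makes most pairs of the
others nearly independent. Pinning is combined with interpolation on random graphs in
\cite{CKPZ}. The Gaussian version also uses the near-normality of random projections
\cite{DF,Ree}.

Section~\ref{sec:model} gives the model and recalls the achievable rates.
Section~\ref{sec:outer} proves the outer bound, and Section~\ref{sec:cap} derives the capacity
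results. Section~\ref{sec:random} treats random interference codebooks, and
Section~\ref{sec:gauss} treats Gaussian channels. Examples and conclusions follow in
Sections~\ref{sec:num} and~\ref{sec:concl}.

\section{System Model}\label{sec:model}

There are $K$ senders, an intended receiver ($Y$) and an eavesdropper ($Z$). The channel
$p(y,z|x_1,\dots,x_K)$ is memoryless with finite alphabets. Let $d=\prod_k|\Xc_k|$ and
$[K]=\{1,\dots,K\}$. For $S\subseteq[K]$, write $X_S=(X_k)_{k\in S}$ and $R(S)=\sum_{k\in S}R_k$.
Logarithms are natural. The letter $c$ denotes constants that depend only on $K$ and the alphabet
sizes.

Transmission lasts for $n$ frames of $m$ symbols. Sender $k$ maps a uniform message $W_k$ of rate
$R_k$ per symbol to $nm$ symbols by an arbitrary stochastic encoder. The messages and the private
randomness of different senders are independent. In each frame, sender $k$'s symbols
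$X_{k1},\dots,X_{km}$ are reordered by a uniform permutation $\Pi_k$, so the channel input at
position $i$ is
\[
\xi_i=(X_{1,\Pi_1(i)},\dots,X_{K,\Pi_K(i)}).
\]
The permutations are independent of each other and of the encoders. Their collection $\Pi$ is
known to the receiver and the eavesdropper. Only relative order matters, so one sender's
interleaver could be omitted. The case $m=1$ is the ordinary channel.

A rate vector is achievable if, as $n\to\infty$, the error probability tends to zero and
$I(W_{[K]};Z^{nm}|\Pi)=o(nm)$. The closure of the achievable set is $\Cc_m$. In the WT-HI,
senders $2,\dots,K$ are helpers with no messages, and the secrecy capacity is
$C_m=\max\{R_1:(R_1,0,\dots,0)\in\Cc_m\}$.

Two facts are used throughout. First, conditioning on a discrete variable changes a mutual
information by at most the entropy of that variable. Second, with $\Omega_i=(A^{i-1},B_{i+1}^n)$,
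telescoping gives the Csisz\'ar sum identities
\begin{align}
H(A^n)-H(B^n)&=\sum_i\big[H(A_i|\Omega_i)-H(B_i|\Omega_i)\big],\label{eq:cs1}\\
I(V;A^n)-I(V;B^n)&=\sum_i\big[I(V;A_i|\Omega_i)-I(V;B_i|\Omega_i)\big].\label{eq:cs2}
\end{align}

We now recall the achievable rates. For a \emph{product law} $\prod_kp(v_k,x_k)$, let
\[
f(S)=I(V_S;Y|V_{S^c})-I(V_S;Z).
\]
Let $\bar f$ denote any finite convex combination of such functions, which corresponds to time
sharing. The following is essentially known \cite{TLSP11,TYb,YA}.

\begin{proposition}\label{prop:inner}
If $R\ge0$ and $R(S)\le\max\{\bar f(S),0\}$ for all $S$, then $R\in\Cc_m$ for every $m$.
\end{proposition}

\begin{IEEEproof}
Write $\bar f=B-E$ for its two terms. Then $B$ is submodular and $E$ is supermodular. Shrink $R$
slightly, so that $R(S)<\bar f(S)$ whenever $R(S)>0$. If a nonempty set $A$ has $\bar f(A)\le0$,
then $R(A)=0$, and we let its senders emit memoryless noise. For $S$ disjoint from $A$, the new
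value of $\bar f(S)$ is
\begin{equation}\label{eq:noise}
B(S\cup A)-B(A)-E(S)\ge\bar f(S\cup A)-\bar f(A),
\end{equation}
so the hypothesis is preserved. After finitely many steps, $R(S)<\bar f(S)$ for every nonempty
set of remaining senders.

Frank's theorem \cite{Frank} states that if a supermodular function lies below a submodular one,
and both vanish at $\emptyset$, then an additive function lies between them. Apply it to
$E(S)+\delta|S|$ and $B(S)-R(S)-\delta|S|$ with $\delta>0$ small. This gives dummy rates $\rho_k$
with $E(S)<\rho(S)<B(S)-R(S)$.

Use independent random codebooks of rates $R_k+\rho_k$, with bins of rate $\rho_k$, and share time
between whole frames. Interleaving does not change the law of these codebooks. The receiver
decodes by the multiple access coding theorem. With $N=nm$ and $\imath$ the information density,
Jensen's inequality over the unsent codewords bounds the mean leakage by
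$\E\log\big(1+\sum_{S\ne\emptyset}e^{\imath(V_S^N;Z^N)-N\rho(S)}\big)$, which is $o(N)$ by the law
of large numbers.
\end{IEEEproof}

Hence $C_m\ge R^*:=\sup_{\bar f}\min_{S\ni1}\bar f(S)$. For $K=2$, with $Q$ the time-sharing
variable,
\begin{equation}\label{eq:Rstar}
R^*=\sup\min\big\{I(V_1;Y|V_2,Q)-I(V_1;Z|Q),\ I(V_1,V_2;Y|Q)-I(V_1,V_2;Z|Q)\big\}.
\end{equation}
This is the rate of \cite[Theorem 1]{TLSP08} with prefixing \cite[Corollary 1]{TLSP11} and time
sharing.

\section{Outer Bound}\label{sec:outer}

For input laws $p=(p_1,\dots,p_K)$ define
\begin{equation}\label{eq:T}
T_S(p)=\max\ \big[I(V_S;Y|X_{S^c},U_S)-I(V_S;Z|U_S)\big],
\end{equation}
where the triples $(U_k,V_k,X_k)$ are \emph{mutually independent}, $U_k$ is a function of $V_k$,
and $X_k\sim p_k$. The support lemma, applied to one sender at a time, shows that $|\Xc_k|$ values
of $U_k$ and $|\Xc_k|^2$ values of $V_k$ suffice. So $T_S$ is computable. Conditioning on $U_S$
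leaves a product law, and therefore
\begin{equation}\label{eq:Tstar}
T_S^*:=\max_pT_S(p)=\max_{\text{product laws}}\big[I(V_S;Y|X_{S^c})-I(V_S;Z)\big].
\end{equation}
Entropy on a finite alphabet is H\"older continuous with exponent $1/2$. Passing each $X_k$
through a maximal coupling thus gives $|T_S(p)-T_S(p')|\le c(\sum_k\|p_k-p_k'\|_1)^{1/2}$.

\begin{theorem}\label{thm:outer}
There is a constant $c$ such that, with $\epsilon_m=c\,m^{-1/(16d)}$, the following holds for
every finite channel and every $m$. For each $R\in\Cc_m$ there is a random $p$, taking finitely
many values, such that
\begin{equation}\label{eq:outer}
R(S)\le\E\,T_S(p)+\epsilon_m\qquad\text{for all }S\subseteq[K].
\end{equation}
\end{theorem}

The main step concerns a single frame. It does not assume that the senders are independent.

\begin{lemma}\label{lem:frame}
Let $X=(X_{kj})$ consist of one frame of each sender, the frame of sender $k$ having type $p_k$.
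Let $(V,X)$ have any joint law, independent of $\Pi$. Then
\[
I(V;Y^m|\Pi)-I(V;Z^m|\Pi)\le m\big[T_{[K]}(p)+c\,m^{-1/(16d)}\big].
\]
\end{lemma}

\begin{IEEEproof}
We may assume $m\ge9$. For a law $P$ of $(X_1,\dots,X_K)$, let $\phi(P)=H(Y)-H(Z)$. Then
$|\phi(P)-\phi(P')|\le c\|P-P'\|_1^{1/2}$.

\emph{Step 1: a reserve of positions.}
Put $L=\lfloor\sqrt m\rfloor$, $\ell=m-2L$ and $J_i=(\Pi_1(i),\dots,\Pi_K(i))$. Fix
$r\in\{0,\dots,L-1\}$. Discard the outputs after position $\ell$, and condition on the inputs
$\xi_{\ell+1},\dots,\xi_{\ell+r}$. Each mutual information changes by at most $cL$, and the
indices $J_j$ with $j>\ell+r$ become irrelevant. By \eqref{eq:cs2},
\begin{equation}\label{eq:hyb}
I(V;Y^m|\Pi)-I(V;Z^m|\Pi)\le cL+\sum_{i=1}^{\ell}D_{i,r},\qquad
D_{i,r}=I(V;Y_i|J_i,\Omega)-I(V;Z_i|J_i,\Omega),
\end{equation}
where
\[
\Omega=\Omega_{i,r}=\big(Y^{i-1},\ Z_{i+1}^{\ell},\ (J_j)_{j\le\ell+r,\,j\ne i},\
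\xi_{\ell+1}^{\ell+r}\big).
\]
Let $F_k$ be the set of indices of sender $k$ that are not listed in $\Omega$. It has
$2L+1-r>L$ elements. Given $(\Omega,V,X)$, the tuple $J_i$ is uniform on
$F_1\times\dots\times F_K$. In particular, $J_i$ is independent of $(V,X)$ given $\Omega$. Since
the channel is memoryless,
\begin{equation}\label{eq:D}
D_{i,r}=\E\,\phi(P_{\xi_i|J_i,\Omega})-\E\,\phi(P_{\xi_i|J_i,\Omega,V}).
\end{equation}

\emph{Step 2: pinning.}
Let $\Lambda_r$ be either $\Omega_{i,r}$ or $(\Omega_{i,r},V)$, and let $i'=\ell+r+1$. Given
$(J_i,\Lambda_r)$, the tuple $J_{i'}$ is independent of $\xi_i$. Hence
\[
I(\xi_i;\xi_{i'}|J_i,J_{i'},\Lambda_r)=H(\xi_i|J_i,\Lambda_r)-H(\xi_i|J_i,\Lambda_{r+1}).
\]
Let $\delta=\delta_{i,r}$ be the sum of this quantity over the two choices of $\Lambda_r$. The
right side telescopes, so
\begin{equation}\label{eq:pin}
\frac1L\sum_{r=0}^{L-1}\delta_{i,r}\le\frac{2\log d}{L}.
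\end{equation}
Given $(\Omega,V,X)$, the indices $(J_{i,k},J_{i,<k})$ and $(J_{i,k},J_{i',<k})$ have the same
law, because different senders have independent interleavers. Therefore
\[
I(\xi_{i,k};\xi_{i,<k}|J_i,\Lambda_r)=I(\xi_{i,k};\xi_{i',<k}|J_i,J_{i'},\Lambda_r)\le\delta .
\]
Summing over $k$ shows that each conditional law in \eqref{eq:D} has mean divergence at most
$K\delta$ from the product of its marginals. Let $\alpha_{kj}$ be the law of $X_{kj}$ given
$\Omega$, and let $\beta_{kj}$ be its law given $(\Omega,V)$. Pinsker's and Jensen's inequalities
give
\begin{equation}\label{eq:prod}
D_{i,r}\le\E\Big[\phi\Big(\bigotimes_k\alpha_{k,J_{i,k}}\Big)
-\phi\Big(\bigotimes_k\beta_{k,J_{i,k}}\Big)\Big]+c\,\delta^{1/4}.
\end{equation}

\emph{Step 3: averaging over indices.}
The laws $\beta_{kj}$ average to $\alpha_{kj}$ over $V$, but $V$ is common to all senders. We show
that, with $V$ fixed, nearly the same averaging takes place over the index $j$.

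Partition the simplex of laws on $\Xc_k$ into at most $c\,\eta^{1-d}$ cells of $\ell_1$-diameter
at most $\eta$. For a cell $u$ and a letter $x$, put
\[
e_{kux}=\frac1{|F_k|}\sum_{j\in F_k:\ \alpha_{kj}\in u}
\big(\mathbf 1\{X_{kj}=x\}-\alpha_{kj}(x)\big).
\]
Expand $\E[e_{kux}^2|\Omega]$. The diagonal terms contribute at most $1/L$. The other terms are
conditional covariances, each at most $I(X_{kj};X_{kj'}|\Omega=\omega)^{1/2}$ in absolute value by
Pinsker's inequality. The pair $(J_{i,k},J_{i',k})$ is uniform on the distinct pairs in $F_k$, so
$\E e_{kux}^2\le1/L+\sqrt\delta$. Taking the conditional mean given $(\Omega,V)$ yields
\begin{equation}\label{eq:avg}
\E\Big|\frac1{|F_k|}\sum_{j\in F_k:\ \alpha_{kj}\in u}\big(\beta_{kj}(x)-\alpha_{kj}(x)\big)\Big|
\le\big(1/L+\sqrt\delta\big)^{1/2}.
\end{equation}

\emph{Step 4: independent auxiliary variables.}
Fix the value of $(\Omega,V)$. Independently for each $k$, let $\tilde V_k$ be uniform on $F_k$,
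let $\tilde U_k$ be the cell containing $\alpha_{k,\tilde V_k}$, and draw $\tilde X_k$ from
$\beta_{k,\tilde V_k}$. Let $\tilde p_k$ be the law of $\tilde X_k$, and let $\bar\beta_{ku}$ be
its law given $\tilde U_k=u$. These triples are admissible in \eqref{eq:T}. Averaging over them
alone,
\begin{equation}\label{eq:single}
\tilde\E\Big[\phi\Big(\bigotimes_k\bar\beta_{k,\tilde U_k}\Big)
-\phi\Big(\bigotimes_k\beta_{k,\tilde V_k}\Big)\Big]
=I(\tilde V;\tilde Y|\tilde U)-I(\tilde V;\tilde Z|\tilde U)\le T_{[K]}(\tilde p).
\end{equation}
Now average over $(\Omega,V)$ too. Summing \eqref{eq:avg} over $u$ and $x$ gives
\[
\E\|\bar\beta_{k,\tilde U_k}-\alpha_{k,\tilde V_k}\|_1
\le\kappa:=\eta+c\,\eta^{1-d}\big(1/L+\sqrt\delta\big)^{1/2}.
\]
Also, $\tilde p_k$ is the conditional mean of the type of $(X_{kj})_{j\in F_k}$. The set $F_k$ is
a uniform random subset independent of $X$, so $\E\|\tilde p_k-p_k\|_1\le\sqrt{d/L}$. Since
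$\tilde V$ has the conditional law of $J_i$, \eqref{eq:prod} and \eqref{eq:single} give
\[
D_{i,r}\le T_{[K]}(p)+c\big(\delta^{1/4}+\kappa^{1/2}+L^{-1/4}\big).
\]
The error term is concave and increasing in $\delta$. Take $\eta=L^{-1/(4d)}$. By \eqref{eq:pin},
the average of the error over $r$ is at most $cL^{-1/(8d)}$. Averaging \eqref{eq:hyb} over $r$ and
using $T_{[K]}\ge0$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:outer}]
Fix a code with $n$ frames, and let $p$ be the vector of types in a uniformly chosen frame. We
show that for all $n$, $m$ and $S$,
\begin{equation}\label{eq:finite}
I(W_S;Y^{nm}|\Pi)-I(W_S;Z^{nm}|\Pi)\le nm\big[\E\,T_S(p)+\epsilon_m\big].
\end{equation}
Condition on the types of all frames of all senders. This costs at most $cn\log(m+1)$ and keeps
the senders independent. By independence, giving the receiver the symbols of the senders in $S^c$
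can only increase its information about $W_S$.

After interleaving, those symbols are uniform on their type classes, independently across frames
and senders. A uniform sequence of type $p_k$ can be coupled with an i.i.d.\ $p_k$ sequence so
that they differ in at most $\sqrt{dm}$ places on average: draw the i.i.d.\ sequence and correct
its type at randomly chosen places. Let the outputs agree wherever the inputs do. At a further
cost of $cn\sqrt m$, the receiver may thus be replaced by one that observes
\[
Y_i'=\big(X'_{S^c,i},\ \text{the $Y$-output for the input }(\xi_{i,S},X'_{S^c,i})\big).
\]
Here the $X'_{k,i}$ are fresh independent symbols whose laws are the types of the current frame.
Within each frame, $\xi_i\to(Y_i',Z_i)$ is a memoryless channel.

Apply \eqref{eq:cs2} across frames, regarding each frame's permutations as part of its output.
Given the outputs of the other frames, the permutations of the current frame are still independent
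of $W_S$ and of its symbols. Lemma~\ref{lem:frame} therefore bounds the term of this frame by $m$
times
\[
\max\big[I(V_{[K]};Y'|U_{[K]})-I(V_{[K]};Z|U_{[K]})\big]+c\,m^{-1/(16d)},
\]
the maximum being over independent triples whose input laws are the types of the frame. For such
triples, $I(V_{[K]};Y'|U_{[K]})=I(V_S;Y|X_{S^c},U_S)$ and
\[
I(V_{[K]};Z|U_{[K]})\ge I(V_S;Z|U_{[K]})\ge I(V_S;Z|U_S).
\]
This proves \eqref{eq:finite}. By Fano's inequality and secrecy, its left side is at least
$nmR(S)-o(nm)$. The convex hull of the vectors $(T_S(p))_S$ is compact, so letting $n\to\infty$
along a subsequence gives \eqref{eq:outer}.
\end{IEEEproof}

\begin{remark}\label{rem:ens}
The bound also applies to random coding on the ordinary channel. Suppose that the senders draw
codes of length $m$ independently, from ensembles invariant under permutations of the coordinates.
Examples are i.i.d., constant composition, superposition, random linear and LDPC ensembles.
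Interleaving does not change such an ensemble. By \eqref{eq:finite} with $n=1$, the rates that it
achieves on average as $m\to\infty$ satisfy \eqref{eq:outer} with no error term.
\end{remark}

\section{Capacity Results}\label{sec:cap}

We first treat the sum rate and the less noisy channel. We then turn to analogues of the three
interference regimes of \cite{TLSP08}. Our conditions are stated in full, since they differ from
the ones used there.

\subsection{Sum Capacity}

Let $C_m^{\rm sum}$ be the largest sum rate in $\Cc_m$. Let $C_m^{\rm coop}$ be the secrecy
capacity when a single encoder feeds all $K$ interleavers.

\begin{theorem}\label{thm:sum}
For every finite channel,
\[
T^*_{[K]}\le C_m^{\rm sum}\le C_m^{\rm coop}\le T^*_{[K]}+\epsilon_m,\qquad
T^*_{[K]}=\max_{\prod_kp(v_k,x_k)}\big[I(V_{[K]};Y)-I(V_{[K]};Z)\big].
\]
\end{theorem}

\begin{IEEEproof}
For $S=[K]$, the proof of \eqref{eq:finite} does not use the independence of the senders. This
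gives the upper bound. For the lower bound, take a maximizing law. It has $f\ge0$, since otherwise
\eqref{eq:noise} would give a better one. As $f$ is submodular,
$\hat f(S)=\min_{S'\supseteq S}f(S')$ is submodular and nondecreasing, with $\hat f(\emptyset)=0$.
The rates $R_k=\hat f([k])-\hat f([k-1])$ are nonnegative, satisfy $R(S)\le f(S)$, and sum to
$f([K])$. Apply Proposition~\ref{prop:inner}.
\end{IEEEproof}

\subsection{Less Noisy Receiver}

\begin{theorem}\label{thm:ln}
Suppose that $I(V;Y)\ge I(V;Z)$ for every Markov chain $V\to X_{[K]}\to(Y,Z)$, as holds when $Z$
is a degraded version of $Y$. As $m\to\infty$, $\Cc_m$ converges to the set of $R\ge0$ such that
\[
R(S)\le I(X_S;Y|X_{S^c},Q)-I(X_S;Z|Q)\qquad\text{for all }S,
\]
for some law $p(q)\prod_kp(x_k|q)$. In particular, $C_m\to R^*$, and no prefixing is needed.
\end{theorem}

\begin{IEEEproof}
Achievability is Proposition~\ref{prop:inner} with $V_k=X_k$. For the converse, fix $p$. Applying
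the hypothesis for each value of $X_{S^c}$ shows that the channel from $X_S$ to $Y'=(Y,X_{S^c})$
is less noisy than the channel from $X_S$ to $Z$. For $O\in\{Y',Z\}$,
\[
I(V_S;O|U_S)=I(X_S;O)-I(U_S;O)-I(X_S;O|V_S).
\]
Both subtracted terms are at least as large for $Y'$ as for $Z$. Hence
$T_S(p)\le I(X_S;Y|X_{S^c})-I(X_S;Z)$. Theorem~\ref{thm:outer} and compactness finish the proof.
\end{IEEEproof}

\subsection{Very Strong Interference}

The very strong regime of \cite{TLSP08} is one in which the scheme of that paper yields no
secrecy. The next theorem identifies the channels on which no scheme does, as $m\to\infty$.

\begin{theorem}\label{thm:pos}
Consider any finite channel and any number of helpers. If $T_S^*=0$ for some $S\ni1$, then
$C_m\le\epsilon_m$. Otherwise $C_m\ge R^*>0$ for every $m$.
\end{theorem}

\begin{IEEEproof}
The first claim follows from Theorem~\ref{thm:outer}. For the second, start with $S_1=[K]$. Given
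$S_t\ni1$, expand $T^*_{S_t}>0$ in \eqref{eq:Tstar} by the chain rule over the senders in $S_t$.
The term of some sender $k_t$ is positive for some value of the preceding auxiliary variables.
Conditioning on that value gives a product law with
\[
I(V_{k_t};Y|X_{S_t^c})>I(V_{k_t};Z).
\]
In this law, take $V_j=X_j$ for $j\notin S_t$ and take $V_j$ constant for
$j\in S_t\setminus\{k_t\}$. Call the resulting function $f_t$. For $S\subseteq S_t$, the value
$f_t(S)$ is positive if $k_t\in S$ and zero otherwise. Put $S_{t+1}=S_t\setminus\{k_t\}$, and stop
when $k_t=1$.

Mix the functions $f_t$ with weights proportional to $\lambda^t$. Given $S\ni1$, let $t$ be the
first index with $k_t\in S$. Then $S\subseteq S_t$, so $f_t(S)>0$ and all earlier terms vanish.
For small $\lambda>0$, it follows that $\bar f(S)>0$ for every $S\ni1$.
\end{IEEEproof}

\subsection{Strong Interference}

\begin{corollary}\label{cor:strong}
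Let $K=2$, and suppose that $I(X_2;Y)\ge I(X_2;Z|X_1)$ for all independent inputs. Then
\[
\lim_{m\to\infty}C_m=R^*=\max_{p(v_1,x_1)p(x_2)}\big[I(V_1;Y|X_2)-I(V_1;Z)\big].
\]
The same holds if instead $p(y|x_1,x_2)$ does not depend on $x_2$.
\end{corollary}

\begin{IEEEproof}
The right side is $T^*_{\{1\}}$, which gives the converse. With $V_2=X_2$, the second term in
\eqref{eq:Rstar} exceeds the first by $I(X_2;Y)-I(X_2;Z|V_1)$. This is nonnegative, because
$I(X_2;Z|V_1)\le I(X_2;Z|X_1)$. In the second case, take $V_2$ constant.
\end{IEEEproof}

\subsection{Weak Interference}

\begin{corollary}\label{cor:weak}
Suppose that $I(V_k;Y)\le I(V_k;Z)$ for every helper $k$ and every product law. Then memoryless
jamming is optimal in the limit:
\[
\lim_{m\to\infty}C_m=\lim_{m\to\infty}C_m^{\rm coop}=R^*
=\max_{p(v_1,x_1)\prod_{k\ge2}p(x_k)}\big[I(V_1;Y)-I(V_1;Z)\big].
\]
\end{corollary}

\begin{IEEEproof}
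Expand $T^*_{[K]}$ by the chain rule, with sender 1 last. The helpers' terms are nonpositive. The
last term is at most the stated maximum, which is at most $R^*$. Apply Theorem~\ref{thm:sum}.
\end{IEEEproof}

\begin{remark}
It was observed in \cite{TLSP08} that an interferer can act as though it had been given the
message. Corollary~\ref{cor:weak} is a converse statement of this kind. Under its hypothesis, a
secret link of unlimited rate between the transmitter and the helpers adds at most $\epsilon_m$ to
the capacity.
\end{remark}

\section{Random Interference Codebooks}\label{sec:random}

We now take the ordinary channel with $K=2$ and restrict only the interferer. Fix a finite alphabet
for $V_2$. For block length $n$, choose any laws $p_i(v_2,x_2)$, $i\le n$, and any codebook size.
The codebook $\Bc$ has independent entries, with law $p_i(v_2)$ at position $i$. The interferer
picks a uniform codeword and sends it through the prefix channels $p_i(x_2|v_2)$. The receiver and
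the eavesdropper know $\Bc$, and error and leakage are averaged over $\Bc$. The transmitter may use
any code that does not depend on $\Bc$.

\begin{theorem}\label{thm:random}
For every finite channel, the supremum of the secrecy rates achievable in this way is $R^*$.
\end{theorem}

\begin{IEEEproof}
The scheme of Proposition~\ref{prop:inner} has this form. For the converse, we bound
$I(W;Y|\Bc)-I(W;Z|\Bc)$, where $Y$, $Z$ and $V_2$ now denote sequences of length $n$. Replacing
each output letter by a uniform one with probability $\eta$ changes this difference, divided by
$n$, by an amount that tends to zero with $\eta$. The same is true of $R^*$. We may thus assume
that all transition probabilities are positive. Note that without conditioning on $\Bc$, the sent
codeword $V_2$ has independent letters.

\emph{Step 1: concentration.}
For $O\in\{Y,Z\}$ and $G\in\{\emptyset,W\}$, let $\imath=\log[p(O|G,V_2)/p(O|G)]$. Given
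$(W,X_1^n)$, this is a function with bounded differences of the independent pairs $(V_{2i},O_i)$.
Its conditional variance is therefore at most a constant times $n$. Let $\Theta$ list the four
conditional means, rounded to integers. It is a function of $(W,X_1^n)$ with entropy of order
$\log n$.

Conditioning on $\Theta$ changes $\imath$ by $\log[p(\Theta|O,G,V_2)/p(\Theta|O,G)]$, whose mean
absolute value is at most $2H(\Theta)$. We condition on $\Theta$ from now on. Each $\imath$ is then
within $o(n)$ of its mean in $L^1$. This and the later error terms are averages over $\Theta$.

\emph{Step 2: the codebook size.}
Let $M$ be the index of the sent codeword and $e^r$ the codebook size. Clearly
$I(M;O|G,\Bc)\le\min\{r,I(V_2;O|G)\}$. Jensen's inequality over the unsent codewords gives
\[
I(M;O|G,\Bc)\ge-\E\log(e^{-r}+e^{-\imath})\ge\min\{r,I(V_2;O|G)\}-o(n).
\]
Put $a_O=I(V_2;O)$ and $b_O=I(V_2;O|W)$, so that $a_O\le b_O$. The chain rule gives
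$I(W;O|\Bc)=I(W;O|V_2)+I(M;O|\Bc)-I(M;O|W,\Bc)$. Hence
\[
I(W;Y|\Bc)-I(W;Z|\Bc)=\Delta_1+h(r)+o(n),
\]
where $\Delta_1=I(W;Y|V_2)-I(W;Z|V_2)$ and, with $|\cdot|$ denoting length,
\[
h(r)=\big|[a_Z,b_Z]\cap[0,r]\big|-\big|[a_Y,b_Y]\cap[0,r]\big|.
\]
The function $h$ is nondecreasing on $[0,a_Y]$, nonincreasing on $[a_Y,b_Y]$, and nondecreasing
afterwards. So $h(r)\le\max\{h(a_Y),h(\infty)\}$, with $h(a_Y)=[\min\{a_Y,b_Z\}-a_Z]^+$. It follows
that
\[
\Delta_1+h(r)\le\max\big\{\Delta_1,\ \Delta_2,\ \min\{\Sigma_1,\Sigma_2\}\big\},
\]
where
\[
\Delta_2=I(W;Y)-I(W;Z),\quad \Sigma_1=I(W;Y|V_2)-I(W;Z),\quad
\Sigma_2=I(W,V_2;Y)-I(W,V_2;Z).
\]
In $\Delta_1$ and $\Delta_2$ the interference is memoryless, so \eqref{eq:cs2} bounds both by
$nR^*$.

\emph{Step 3: single-letterization.}
Fix $\mu\in[0,1]$ and let $\bar\mu=1-\mu$. Then
\[
\bar\mu\Sigma_1+\mu\Sigma_2=\big[\mu H(Y)+\bar\mu H(Y|V_2)-H(Z)\big]
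-\big[H(Y|W,V_2)-\bar\mu H(Z|W)-\mu H(Z|W,V_2)\big].
\]
Let $A$ and $B$ be erased copies of $V_2$ that reveal each letter independently, with
probabilities $\bar\mu$ and $\mu$. The letters of $V_2$ are independent, so for any set $\Gamma$ of
positions, $I(V_{2,\Gamma};O|G)\le\sum_{i\in\Gamma}I(V_{2i};O|G,V_2^{i-1})$. Averaging gives
$I(A;Y)\le\bar\mu I(V_2;Y)$ and $I(B;Z|W)\le\mu I(V_2;Z|W)$. Thus
\[
\bar\mu\Sigma_1+\mu\Sigma_2\le\big[H(Y|A)-H(Z)\big]-\big[H(Y|W,V_2,A)-H(Z|W,B)\big].
\]
Apply \eqref{eq:cs1} to each bracket separately, attaching the letters of $A$, $V_2$ and $B$ to the
corresponding output letters. With
\[
U_i=(Y^{i-1},A^{i-1},Z_{i+1}^n),\qquad V_{1i}=(U_i,W,V_2^{i-1},B_{i+1}^n),
\]
the right side equals
\[
\sum_i\big[H(Y_i|A_i,U_i)-H(Z_i|U_i)-H(Y_i|V_{1i},V_{2i})+H(Z_i|V_{1i},B_i)\big].
\]
The pair $(V_{2i},X_{2i})$ is independent of $(V_{1i},X_{1i})$. Given $U_i$, the $i$th term is
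therefore $\bar\mu f(\{1\})+\mu f(\{1,2\})$ for a product law. By the minimax theorem, some $\mu$
makes this at most $R^*$ for all product laws. Hence $\min\{\Sigma_1,\Sigma_2\}\le nR^*$. Fano's
inequality completes the proof.
\end{IEEEproof}

\section{Gaussian Channels}\label{sec:gauss}

On a Gaussian channel, scalar constellations can be aligned \cite{XU}, and a permutation does not
disturb them. We therefore replace the interleavers by independent uniform orthogonal matrices
$O_k$, known only to the receiver and the eavesdropper. There is one frame, whose length $m$ tends
to infinity, so there is no time sharing. The outputs are
\[
Y=\sum_k\sqrt{b_k}\,O_kX_k+N_1,\qquad Z=\sum_k\sqrt{a_k}\,O_kX_k+N_2,
\]
with standard Gaussian noise in $\mathbb R^m$. Every input satisfies $\|X_k\|^2\le mP_k$. Let
$\g(x)=\frac12\log(1+x)$ and
\[
\varphi(u)=\g\Big(\sum_kb_ku_k\Big)-\g\Big(\sum_ka_ku_k\Big),\qquad
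T_G=\max_{0\le v\le u\le P}\big[\varphi(u)-\varphi(v)\big].
\]
Proposition~\ref{prop:inner}, without time sharing, carries over with the usual power truncation.
Sender $k$ uses a Gaussian codebook of power $u_k-v_k$ and adds Gaussian noise of power $v_k$.

\subsection{Sum Capacity}

\begin{theorem}\label{thm:gsum}
Uniformly over all joint laws of $(V,X_1,\dots,X_K)$ that obey the power limits,
\begin{equation}\label{eq:gframe}
I(V;Y|O)-I(V;Z|O)\le mT_G+o(m).
\end{equation}
The secrecy sum capacity of the rotated channel is $T_G$, with or without cooperation.
\end{theorem}

\begin{IEEEproof}
Achievability follows as in Theorem~\ref{thm:sum}, so it suffices to prove \eqref{eq:gframe}.
Condition on the integers $\lceil\|X_k\|^2\rceil$, at a cost of order $\log m$. Then $\|X_k\|^2/m$
is within $1/m$ of a constant $\rho_k\le P_k$.

Let $L=\lceil m^{3/4}\rceil$, and let $s$ be uniform on $[0,m^{-1/4}]$. Discard the last $L$
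outputs, and condition on $\sqrt s\,X+N$ with fresh standard noise $N$. This costs $o(m)$. Let
$J_i=(o_1,\dots,o_K)$ be the $i$th rows of the matrices. As in \eqref{eq:hyb}, it remains to bound
the average over $i\le m-L$ and $s$ of
\[
D=I(V;Y_i|J_i,\Omega)-I(V;Z_i|J_i,\Omega),\qquad
\Omega=\big(Y^{i-1},Z_{i+1}^{m-L},(J_j)_{j\le m-L,\,j\ne i},\sqrt s\,X+N\big).
\]
All expectations below include this average.

Let $F_k$ be the orthogonal complement of the rows of $O_k$ listed in $\Omega$. It has dimension
$L+1$. Given $(\Omega,V,X)$, the $o_k$ are independent uniform unit vectors in the $F_k$. Let $x_k$
be the projection of $X_k$ on $F_k$, and write $\langle x,y\rangle=x^{\sf T}y/(L+1)$. Since $F_k$
is a uniform subspace independent of $X$, we have $\langle x_k,x_k\rangle-\rho_k\to0$ in $L^1$.

Let $\Lambda$ be $\Omega$ or $(\Omega,V)$. The derivative in $s$ of the mean square error
$\E\,{\rm tr}\,\Cov(X|\Lambda)$ is $-\E\|\Cov(X|\Lambda)\|_F^2$ \cite{PP}. Integrating over $s$
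gives
\[
\E\|\Cov(X|\Lambda)\|_F^2\le m^{5/4}\sum_kP_k=o(L^2).
\]
Put $\hat x_k=\E[x_k|\Lambda]$, $e_k=x_k-\hat x_k$ and $w_k=\E[\langle e_k,e_k\rangle|\Lambda]$.
Let $e'$ be an independent copy of $e$ given $\Lambda$. The covariance bound shows that
$\langle e_k,e_k'\rangle$ and $\langle e_k,\hat x_k\rangle$ tend to zero in $L^1$. Both
$\langle e_k,e_k\rangle$ and $w_k$ are then close to $\rho_k-\langle\hat x_k,\hat x_k\rangle$, so
\begin{equation}\label{eq:shell}
\langle e_k,e_k\rangle-w_k\to0,\qquad
\langle e_k-e_k',e_k-e_k'\rangle-2w_k\to0\qquad\text{in }L^1.
\end{equation}

Let $\zeta=\sum_k\sqrt{b_k}\,o_k^{\sf T}e_k$. Let $\psi(t)$ be its characteristic function given
$(J_i,\Lambda)$, and put $\gamma(t)=\exp(-t^2\sum_kb_kw_k/2)$. For fixed $y\in F_k$, the
characteristic function of $o_k^{\sf T}y$ is $\exp(-t^2\langle y,y\rangle/2)+o(1)$, uniformly for
bounded $\langle y,y\rangle$. By \eqref{eq:shell}, both $\E[\psi|\Lambda]-\gamma$ and
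$\E[|\psi|^2|\Lambda]-\gamma^2$ tend to zero in mean. Thus $\E|\psi(t)-\gamma(t)|^2\to0$ for each
$t$.

By Fourier inversion, the conditional density of $\zeta+N_{1,i}$ approaches the centered Gaussian
density of variance $1+\sum_kb_kw_k$, in supremum norm and in probability. Differential entropy is
uniformly continuous in that norm on densities that are bounded by $1$ and have bounded second
moment. Moreover, the conditional entropy minus $h(N_{1,i})$ lies between $0$ and $\g(\sigma^2)$,
where $\sigma^2=\E[\zeta^2|J_i,\Lambda]$ has bounded mean. It is thus uniformly integrable, and
\[
h(Y_i|J_i,\Lambda)=h(N_{1,i})+\E\,\g\Big(\sum_kb_kw_k\Big)+o(1).
\]
The same holds for $Z_i$ with the gains $a_k$.

Write $u$ for $w$ when $\Lambda=\Omega$, and $v$ for $w$ when $\Lambda=(\Omega,V)$. The average of
$D$ is then $\E[\varphi(u)-\varphi(v)]+o(1)$. The conditional mean minimizes the square error, so
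$v_k\le\E[\langle e_k,e_k\rangle|\Omega,V]$, where $e_k$ is the error for $\Lambda=\Omega$. By
\eqref{eq:shell}, $v_k\le u_k\le P_k$ up to errors that vanish in $L^1$. Since $\varphi$ is
Lipschitz, \eqref{eq:gframe} follows.
\end{IEEEproof}

\subsection{Power Control for the Symmetric Channel}

The symmetric WT-HI of \cite{TLSP08} has $(b_1,b_2)=(1,a)$ and $(a_1,a_2)=(a,1)$. Let
$a,P_1,P_2>0$, and let $C_G$ be its secrecy capacity under rotation. Put
$\chi(t)=\g(t)-\g(at/(1+P_2))$. The rate given by Theorems 2 and 3 of \cite{TLSP08} is
\[
R_T=\begin{cases}
\max_{0\le q\le P_2}\big[\g\big(\frac{P_1}{1+aq}\big)-\g\big(\frac{aP_1}{1+q}\big)\big],&a\le1,\\[2pt]
\big[\chi(\min\{P_1,a-1\})\big]^+,&a>1.
\end{cases}
\]

\begin{theorem}\label{thm:sym}
$C_G=R_T$ if and only if $a\le1$ or $a\ge1+\min\{P_1,P_2\}$. In the remaining range,
\begin{equation}\label{eq:better}
R_T<\frac12\log\frac{a^2w(w+P_2)}{(w+a-1)(a^2w+P_2+1-a)}\le C_G\le\min\{\chi(P_1),T_G\},
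\end{equation}
where $w=\min\big\{\frac{1+P_1}{a},\frac{1+\sqrt{1+(1+a)P_2}}{1+a}\big\}$. For every $a>0$,
\[
\lim_{P_1,P_2\to\infty}C_G=|\log a|.
\]
\end{theorem}

\begin{IEEEproof}
The rate $R_T$ is achieved by independent Gaussian codebooks, so $C_G\ge R_T$. If $a\le1$, then
$\varphi$ is nondecreasing in its first argument and nonincreasing in its second. Hence
$\varphi(u)-\varphi(v)\le\varphi(P_1,v_2)-\varphi(0,v_2)\le R_T$, and Theorem~\ref{thm:gsum} gives
$C_G=R_T$.

Next, give $X_2$ to the receiver and apply \eqref{eq:gframe} with $(b_1,b_2)=(1,0)$. Since
$v_2\le u_2\le P_2$,
\[
\g(au_1+u_2)-\g(av_1+v_2)\ge\g(au_1+P_2)-\g(av_1+P_2).
\]
So $C_G\le\max_{v_1\le u_1\le P_1}[\chi(u_1)-\chi(v_1)]=[\chi(P_1)]^+$, because $\chi$ is monotone.
This equals $R_T$ when $a\ge1+P_1$ or $a\ge1+P_2$.

Now let $1<a<1+\min\{P_1,P_2\}$. For $1\le w\le(1+P_1)/a$, choose $u=(aw-1,P_2)$ and
$v=((w-1)/a,0)$. Both terms in \eqref{eq:Rstar} then equal the logarithmic expression in
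\eqref{eq:better}. At $w=1$ this expression is $R_T$, and its derivative has the sign of
$P_2+2w-(1+a)w^2$. It therefore increases strictly up to the stated $w$, which exceeds $1$.

Finally, $|\varphi|\le\frac12|\log a|$, so $T_G\le|\log a|$. For $a>1$, the logarithmic expression
tends to $\log a$ as first $P_2$ and then $w$ tend to infinity. For $a\le1$, the expression in
$R_T$ tends to $\log(1/a)$ as first $P_1$ and then $q$ do. Since $C_G$ is nondecreasing in the
powers, the limit follows.
\end{IEEEproof}

\begin{remark}
For $a>1$, the transmitter in \cite{TLSP08} caps its power at $a-1$ and attains the limit
$\frac12\log a$. Spending some power on noise doubles this limit, because the noise hides the
interferer's codeword from the eavesdropper. Under rotation, no code can do better.
\end{remark}

\section{Numerical Examples}\label{sec:num}

The first example shows that $\epsilon_m$ cannot be omitted. Let $X_1,X_2\in\{0,1\}$, and let $Y$
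be $X_1$ flipped with probability $0.4$. Let $Z$ be the integer sum $X_1+X_2$ with probability
$1/2$, and uniform on $\{0,1,2\}$ otherwise. Fix the law of $X_2$ and let $t=\Pr(X_1=1)$. The
Fisher information about $t$ in $Y$ is at most $0.2^2/0.24=1/6$. In $Z$ it is at least $1/4$ by the
Cram\'er--Rao bound, since $d\E Z/dt=1/2$ and ${\rm Var}\,Z\le1$. So $H(Y)-H(Z)$ is convex in $t$,
which gives $T^*_{\{1\}}=0$ and $C_m\to0$.

Nevertheless, $C_m>0$ for each $m$. Let each sender repeat a uniform bit over many frames. The
receiver learns almost one bit about the transmitter's choice, while the eavesdropper learns at
most half a bit. Coding over such blocks gives a positive rate \cite{CK}. This example also shows
that the restriction on the interferer in Theorem~\ref{thm:random} is needed.

For the Gaussian channel, take $P_1=P_2=2$ as in \cite{TLSP08}. The curve plotted there is the
capacity under rotation exactly when $a\le1$ or $a\ge3$. At $a=1/2$ this capacity is $0.322$ bits.
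At $a=2$ we have $R_T\approx0.1315$ bits, while $C_G$ lies between $0.1337$ and $0.1813$ bits.

\section{Conclusions}\label{sec:concl}

Random interleaving restores the independence that the standard converse argument destroys. For
long interleavers, this gives the secrecy sum capacity of every finite channel, the capacity region
of less noisy channels, and an exact condition for helpers to make secrecy possible. Wherever the
outer bound meets the known inner bound, a code that beats it on the ordinary channel must lose its
advantage under random reordering of the senders' symbols. The capacity of the interleaved WT-HI
outside the classes of Section~\ref{sec:cap} is not determined here, nor is the value of $C_G$
within the bounds \eqref{eq:better}.

\end{document}
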